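# Certified Accelerated Incremental Gradient Descent with Optimal Complexity at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated incremental gradient methods minimize a strongly convex average of $n$ smooth convex functions with $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ gradient evaluations, in expectation. We determine the complexity at every failure probability $\delta$, up to absolute constants. For $\kappa\ge n$ it is
$$\sqrt{n\kappa}\log\tfrac1\epsilon+\min\Big\{\big(n^2\kappa\log^2\tfrac1\epsilon\,\log\tfrac1\delta\big)^{1/3},\ n\sqrt\kappa\log\tfrac1\epsilon\Big\},$$
and we also settle the case $\kappa<n$. One algorithm attains the bound for all $\delta$ simultaneously, including $\delta=0$. It uses only component gradients and the proximal map of the regularizer, and its output is always correct. The matching lower bound holds for arbitrary randomized algorithms, even if they know $\delta$ and have component proximal oracles.

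## 1 Introduction

Variance reduced methods such as SAGA [Defazio et al., 2014] and Prox-SVRG [Xiao and Zhang, 2014] are standard tools for the composite problem
$$\min_{x\in\mathbb R^d}\ F(x):=\frac1n\sum_{i=1}^n f_i(x)+h(x).\tag{1}$$
Here each $f_i$ is convex and $L$-smooth, $h$ is $\mu$-strongly convex, and $\kappa=L/\mu$. We call $x$ an *$\epsilon$-solution* if $F(x)-F(x^\star)\le\epsilon[F(x_0)-F(x^\star)]$, where $x^\star$ is the minimizer and $x_0$ is the starting point.

The main theorem of Liu, Shang and Jiao [2019] states that their method AIGD reaches this accuracy in expectation with $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ gradient evaluations. Its contraction factor is $1-3/(4n)$ when $n\ge3\kappa/4$. RPDG [Lan and Zhou, 2018] and Katyusha [Allen-Zhu, 2018] have rates of the same order. When $n\gg\kappa$, a further factor $\log(n/\kappa)$ can be saved [Hannah et al., 2018], and VRADA [Song et al., 2020] covers both regimes. Woodworth and Srebro [2016] showed that, for large $\kappa$, the coefficient of $\log(1/\epsilon)$ must be of order $\sqrt{n\kappa}$ for randomized methods and $n\sqrt\kappa$ for deterministic ones.

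These results leave a gap between constant failure probability and certainty. Markov's inequality gives failure probability $\delta$ by replacing $\epsilon$ with $\epsilon\delta$. Confidence boosting [Davis et al., 2021] also has a cost linear in $\log(1/\delta)$. The recent analysis of Zhu et al. [2026] concerns non-accelerated methods. The best guarantee we know of in the literature is the smaller of the Markov bound and the deterministic bound.

**Contributions.** We address the following question: *what is the optimal cost of confidence in Problem (1), and can one method attain it at every confidence level?*

For $p\in(0,\infty]$, define
$$\Gamma_p=\max\Big\{\frac1{\sqrt\kappa},\ \min\Big\{\sqrt{\frac n\kappa},\ \Big(\frac n{\kappa p}\Big)^{1/3}\Big\}\Big\},$$
and set
$$Q(\epsilon,\delta)=n+\frac{n\log(1/\epsilon)}{\log(1+\Gamma_p)},\qquad p=\frac{\log(1/\delta)}{\log(1/\epsilon)}.\tag{2}$$

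- We give a certified accelerated incremental gradient method (CAIG) that always returns an $\epsilon$-solution. For every $\delta$, it uses $O(Q(\epsilon,\delta))$ gradients with probability at least $1-\delta$. It does not take $\delta$ as input.
- We strengthen geometric convergence in expectation to geometric convergence of every moment. One run has the optimal exponent, up to a constant factor, for all moments.
- We prove that every randomized algorithm needs $\Omega(Q(\epsilon,\delta))$ queries. No logarithmic gap remains in any parameter.

| Method | Queries divided by $\log(1/\epsilon)$ |
|---|---|
| AIGD, Katyusha or VRADA, with Markov's inequality | $O((1+p)\sqrt{n\kappa})$ |
| Accelerated full gradient | $O(n\sqrt\kappa)$ |
| CAIG (Theorem 1) | $O(\sqrt{n\kappa}+\min\{(n^2\kappa p)^{1/3},n\sqrt\kappa\})$ |
| Any algorithm (Theorem 2) | $\Omega(\sqrt{n\kappa}+\min\{(n^2\kappa p)^{1/3},n\sqrt\kappa\})$ |

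Table 1: Complexity at failure probability $\delta=\epsilon^p$ when $\kappa\ge n$.

## 2 Preliminaries and Notations

The norm $\|\cdot\|$ is Euclidean and logarithms are natural. We assume $n\ge2$, $\kappa\ge1$ and $x_0\in\operatorname{dom}h$. The letters $c,c_0,c_1,C$ denote positive absolute constants. A query is one evaluation of one component gradient.

**Assumption 1.** *Every $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *The function $h$ is proper, closed and $\mu$-strongly convex, and its proximal map is available.*

For a convex function $\varphi$ with $\chi$-Lipschitz gradient, we use the standard inequalities [Nesterov, 2004]
$$\begin{aligned}\|\nabla\varphi(u)-\nabla\varphi(v)\|^2&\le2\chi\,[\varphi(u)-\varphi(v)-\langle\nabla\varphi(v),u-v\rangle],\\ \|\nabla\varphi(u)-\nabla\varphi(v)\|^2&\le\chi\,\langle\nabla\varphi(u)-\nabla\varphi(v),u-v\rangle.\end{aligned}\tag{3}$$
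We also use Bernstein's inequality for vector martingales, which follows from [Pinelis, 1994, Theorem 3.4].

**Property 1.** *Let $X_k$ be a finite adapted sequence in a Euclidean space, and let $\mathbb E_k$ denote expectation given the past. Suppose that $\|X_k\|\le a$ and $\sum_k\mathbb E_k\|X_k\|^2\le W$ almost surely. Then, for $y>0$,*
$$\Pr\Big[\max_m\Big\|\sum_{k\le m}(X_k-\mathbb E_kX_k)\Big\|\ge y\Big]\le2\exp\Big(-\frac{y^2}{2W+4ay/3}\Big).$$

## 3 Certified Accelerated Incremental Gradient Descent

### 3.1 A Momentum Step with a Certificate

The state of the method is a pair $(x,z)$. An epoch with parameter $\gamma>0$ tries to reduce a potential by the factor $1+\gamma$. Within the epoch, put
$$\theta=\frac\gamma{1+\gamma},\qquad\sigma=\frac\mu\theta,\qquad\chi=\theta^2\kappa,$$
$$g_i(u)=\nabla f_i((1-\theta)x+\theta u),\qquad\psi(u)=h(u)+\frac\mu{2\gamma}\|u-z\|^2.$$
Each $g_i$ is the gradient of a convex $\theta L$-smooth function, and $\psi$ is $\sigma$-strongly convex. Write $g=\frac1n\sum_ig_i$.

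A *proposal* consists of a point $\bar u\in\operatorname{dom}h$ and one point $w_i$ for each component. Let $a_i=g_i(w_i)$ and $\bar a=\frac1n\sum_ia_i$. The proposed state is
$$x^+=(1-\theta)x+\theta\bar u,\qquad z^+=\arg\min_u\{\langle\bar a,u\rangle+\psi(u)\}.\tag{4}$$
To decide whether to accept it, compute
$$G=\frac1n\sum_i\langle g_i(\bar u)-a_i,\bar u-w_i\rangle+\langle\bar a,\bar u-z^+\rangle+\psi(\bar u)-\psi(z^+),$$
$$M=\sigma\|\bar u-z\|^2+\frac1{\theta Ln}\sum_i\|a_i-g_i(x)\|^2.$$
The acceptance test is
$$G\le\tfrac12(1-\theta)M.\tag{5}$$
It needs component gradients and two values of $h$, but no values of the $f_i$.

The parameter $\gamma$ moves between *levels* $j=0,1,2,\dots$, defined by
$$r_j=2^j\log\Big(1+\frac1{2\sqrt\kappa}\Big),\qquad\gamma_j=e^{r_j}-1.$$

**Algorithm 1: CAIG**

**Input:** $x_0$ and a target $A>r_0$.

**Initialize:** $x=z=x_0$, $R=0$, and $j=J:=\min\{l:r_l\ge A\}$.

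While $R<A$, perform the following epoch with $\gamma=\gamma_j$.

1. If $j=0$, take $w_i=z$ for all $i$ and $\bar u=z^+$. Otherwise obtain a proposal from Algorithm 2.
2. If (5) holds, set $(x,z)\leftarrow(x^+,z^+)$, $R\leftarrow R+r_j$ and $j\leftarrow j+1$.
3. If (5) fails, keep $(x,z,R)$ and set $j\leftarrow j-1$.

**Output:** $x$.

**Algorithm 2: Randomized proposal**

1. Let $H$ consist of the $\min\{n,\lfloor n/\chi\rfloor\}$ indices with the largest values of $\|g_i(x)-g_i(z)\|$.
2. Form the table $t_i=g_i(z)$ for $i\in H$ and $t_i=g_i(x)$ for $i\notin H$. Let $\bar t=\frac1n\sum_it_i$.
3. Set $u_0=z$ and $\eta=50\gamma/(n\mu)$. For $k=0,\dots,n$, draw $i_k$ and compute
$$\widetilde\nabla_k=g_{i_k}(u_k)-t_{i_k}+\bar t,\qquad u_{k+1}=\operatorname{prox}_{\eta\psi}(u_k-\eta\widetilde\nabla_k).$$
4. Set $\bar u=\frac1n\sum_{k=1}^nu_k$. For each $i$, draw $k_i$ and set $w_i=u_{k_i}$.

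All draws are independent and uniform on $\{1,\dots,n\}$.

**Remark 1.** *Step 4 gives every component weight exactly $1/n$ in $\bar a$. As a result, no sampling error is multiplied by the unknown $x^\star$, and progress can be checked. Steps 1 and 2 remove the large entries of the table error while preserving its mean square up to a constant. This gives an exponentially small rejection probability.*

### 3.2 Comparison with Earlier Methods

- AIGD and Katyusha decrease a potential in expectation. CAIG decreases its potential in every accepted epoch, whatever indices were drawn.
- The outer step belongs to the family of contracting proximal methods [Doikov and Nesterov, 2020], and (5) is a relative error test in the spirit of Monteiro and Svaiter [2013]. Catalyst [Lin et al., 2015] solves proximal subproblems with a logarithmic overhead. RECAPP [Carmon et al., 2022] reduces that overhead through a criterion that holds in expectation. Our test is checkable and is met after $O(n)$ queries.
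- Lower models built from component tangents underlie SDCA [Shalev-Shwartz and Zhang, 2013] and MISO [Mairal, 2015]. Step 3 of Algorithm 2 is Prox-SVRG with a modified table.
- Adjusting a step parameter after random successes and failures, and counting the resulting moves, follows work on probabilistic descent [Gratton et al., 2015; Cartis and Scheinberg, 2018].

### 3.3 Extensions and Complexity Analysis

An epoch uses at most $6n$ queries, $n+2$ proximal maps of $h$, and $O(nd)$ further arithmetic operations.

Memory can be reduced to $O(n+d)$ at the price of a constant factor in queries. One stores $H$ and the sampled indices, and recomputes table entries when needed. Once $\bar u$ is known, one replays step 3 to accumulate $\bar a$, $G$ and $M$.

The guarantees also extend to imperfect randomness. If the law of the index sequence has density at most $D$ with respect to the ideal law, then Theorem 1(a) bounds the cost by $CQ(\epsilon,\delta/D)$ with probability at least $1-\delta$. Correctness holds for every index sequence.

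## 4 Convergence Analysis

We first prove three lemmas, using the potential
$$\Psi(x,z)=F(x)-F(x^\star)+\frac\mu2\|z-x^\star\|^2.$$

**Lemma 1 (Certificate).** *Every proposal satisfying (5) has $\Psi(x^+,z^+)\le\Psi(x,z)/(1+\gamma)$. The proposal at level $0$ always satisfies (5).*

*Proof.* Let $y_i=(1-\theta)x+\theta w_i$, so that $a_i=\nabla f_i(y_i)$. Convexity and (3) give
$$\begin{aligned}f_i(x^+)&\le f_i(y_i)+\theta\langle g_i(\bar u),\bar u-w_i\rangle,\\ f_i(y_i)&\le f_i(x)+\langle a_i,y_i-x\rangle-\tfrac1{2L}\|a_i-g_i(x)\|^2,\\ f_i(y_i)&\le f_i(x^\star)+\langle a_i,y_i-x^\star\rangle.\end{aligned}$$
Add these with weights $1$, $1-\theta$ and $\theta$, and average over $i$. Together with $h(x^+)\le(1-\theta)h(x)+\theta h(\bar u)$, this yields
$$\begin{aligned}F(x^+)-F(x^\star)\le{}&(1-\theta)[F(x)-F(x^\star)]+\frac\theta n\sum_i\langle g_i(\bar u)-a_i,\bar u-w_i\rangle\\&+\theta[\langle\bar a,\bar u-x^\star\rangle+h(\bar u)-h(x^\star)]-\frac{1-\theta}{2Ln}\sum_i\|a_i-g_i(x)\|^2.\end{aligned}$$
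By (4) and strong convexity,
$$\langle\bar a,x^\star\rangle+\psi(x^\star)\ge\langle\bar a,z^+\rangle+\psi(z^+)+\frac\sigma2\|z^+-x^\star\|^2.$$
Substituting $h=\psi-\frac{(1-\theta)\sigma}2\|\cdot-z\|^2$ and $\theta\sigma=\mu$, we obtain
$$\Psi(x^+,z^+)\le(1-\theta)\Psi(x,z)+\theta\big[G-\tfrac12(1-\theta)M\big].$$
Since $1-\theta=1/(1+\gamma)$, the first claim follows.

At level $0$,
$$G=\langle g(\bar u)-g(z),\bar u-z\rangle\le\theta L\|\bar u-z\|^2\le\chi M.$$
Moreover $\chi/(1-\theta)=\kappa\gamma_0^2/(1+\gamma_0)\le1/4$, so (5) holds. □

**Lemma 2 (Rejection Probability).** *For every state $(x,z)$ and every $\gamma>0$, the proposal of Algorithm 2 fails (5) with probability at most*
$$12\exp\big(-c_0n/(\kappa\gamma^2)\big).$$

*Proof.* Put $\omega=(1-\theta)/50$, so that $\omega^2n/\chi=n/(2500\kappa\gamma^2)$. For small $c_0$ the claim is trivial unless
$$\omega^2n\ge10\chi,\tag{6}$$
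which we now assume.

**Normalization.** Let $u^\circ$ solve $0\in g(u^\circ)+\partial\psi(u^\circ)$, and translate it to the origin. Subtract $g_i(0)$ from each $g_i$, and add $\langle g(0),\cdot\rangle-\psi(0)$ to $\psi$. This changes neither $H$, the iterates, $G$ nor $M$. We may therefore assume that $g_i(0)=0$ and $\min\psi=\psi(0)=0$. Let
$$B=\sigma\|z\|^2+\frac1{\theta Ln}\sum_i\|g_i(x)\|^2.$$
If $B=0$, then the table, the iterates and $G$ all vanish, and (5) holds.

Otherwise, measure lengths in units of $\sqrt{B/\sigma}$ and function values in units of $B$. Then $\psi$ is $1$-strongly convex, and $g_i=\nabla\varphi_i$ for convex $\chi$-smooth functions with $\min\varphi_i=\varphi_i(0)=0$. In these units,
$$\eta=\frac1{\omega n},\qquad\|z\|^2+\frac1{\chi n}\sum_i\|g_i(x)\|^2=1,\qquad M=\|\bar u-z\|^2+\frac1{\chi n}\sum_i\|a_i-g_i(x)\|^2.\tag{7}$$

**The table.** Since $\|g_i(z)\|\le\chi$ and $|H|\le n/\chi$, we have $\frac1n\sum_i\|t_i\|^2\le2\chi$.

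If $i\notin H$, then $H\cup\{i\}$ has more than $n/\chi$ elements. By (7), it contains an index $l$ with $\|g_l(x)\|\le\chi$. The choice of $H$ gives
$$\|g_i(x)-g_i(z)\|\le\|g_l(x)-g_l(z)\|\le2\chi.$$
Hence $\|t_i\|\le3\chi$ for every $i$. Writing $s_k=\langle g(u_k),u_k\rangle\ge0$ and using (3), we get
$$\mathbb E_k\widetilde\nabla_k=g(u_k),\qquad\mathbb E_k\|\widetilde\nabla_k\|^2\le2\chi s_k+4\chi,\qquad\|\widetilde\nabla_k\|\le\chi\|u_k\|+6\chi.\tag{8}$$

**The trajectory.** Let $\tau$ be the first $k$ for which $\|u_k\|>2$ or $\sum_{l\le k}s_l>4\omega n$, with $\tau=\infty$ if there is none. The event $\{k<\tau\}$ is determined before $i_k$ is drawn. Also $\tau>0$, by (6) and (7).

For $0\le k\le n$, consider the three sequences
$$\widetilde\nabla_k,\qquad\langle\widetilde\nabla_k,u_k\rangle,\qquad\|\widetilde\nabla_k\|^2/\chi,$$
each set to zero for $k\ge\tau$. Before $\tau$, every term has norm at most $8\|\widetilde\nabla_k\|\le64\chi$. By (8), each sequence satisfies Property 1 with $a=64\chi$ and $W=576\chi n$.

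Take $y=\omega n/10$. The bound in Property 1 is then at most $2\pi$, where $\pi:=\exp(-c_0n/(\kappa\gamma^2))$ and $c_0$ is small enough. Thus, outside an event of probability $6\pi$, all centered partial sums of the three sequences have norm at most $\omega n/10$. Assume this from now on.

The proximal step gives $\xi_{k+1}\in\partial\psi(u_{k+1})$ such that
$$u_{k+1}+\eta\xi_{k+1}=u_k-\eta\widetilde\nabla_k.\tag{9}$$
Fenchel's equality gives $\langle\xi_k,u_k\rangle=\psi(u_k)+\psi^*(\xi_k)$, and both terms are nonnegative.

Fix $m\le n$ with $m<\tau$, and let $\Sigma=\sum_{k=0}^ms_k$. Squaring (9) and summing gives
$$\|u_{m+1}\|^2+2\eta\sum_{k=1}^{m+1}\langle\xi_k,u_k\rangle\le1-2\eta\Sigma+\frac15+\eta^2\chi\Big(2\Sigma+4(n+1)+\frac{\omega n}{10}\Big).$$
By (6), both $\eta\chi$ and $\eta^2\chi n$ are at most $1/10$. Therefore
$$\|u_{m+1}\|^2+\eta\Sigma+2\eta\sum_{k=1}^{m+1}[\psi(u_k)+\psi^*(\xi_k)]\le3.\tag{10}$$
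In particular $\|u_{m+1}\|\le2$, $\Sigma\le3\omega n$ and $s_{m+1}\le3\chi\le\omega n$. Hence $m+1<\tau$. By induction, (10) holds for $m=n$, and all iterates have norm at most $2$.

Let $\bar s$, $\bar g$ and $\bar\xi$ be the averages of $s_k$, $g(u_k)$ and $\xi_{k+1}$ over $1\le k\le n$. Jensen's inequality applied to (10), and the sum of (9) over these $k$, give
$$\bar s\le3\omega,\qquad\psi(\bar u)+\psi^*(\bar\xi)\le1.5\omega,\qquad\|\bar g+\bar\xi\|\le\frac4{\eta n}+\frac\omega5=4.2\omega.\tag{11}$$

**The test.** Condition on such a trajectory. The points $w_i$ are now independent. Consider the three averages
$$\bar a,\qquad E_1=\frac1n\sum_i\langle g_i(\bar u),\bar u-w_i\rangle,\qquad E_2=\frac1n\sum_i\langle a_i,w_i\rangle.$$
Their means are $\bar g$, $0$ and $\bar s$, and every summand has norm at most $8\chi$. By (3), Jensen's inequality and $\varphi_i(u)\le\langle g_i(u),u\rangle$,
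$$\sum_i\mathbb E\|a_i\|^2\le\chi n\bar s,\qquad\sum_i\|g_i(\bar u)\|^2\le2\chi\sum_i\varphi_i(\bar u)\le2\chi n\bar s.$$
So Property 1 applies with the same $a$, $W$ and $y$. Outside a further event of probability $6\pi$,
$$E_1\le0.1\omega,\qquad E_2\le3.1\omega,\qquad\|\bar a+\bar\xi\|\le5\omega.$$

The function $\psi^*$ is nonnegative and $1$-smooth, so $\|\nabla\psi^*\|^2\le2\psi^*$. Smoothness and Young's inequality then give $\psi^*(-\bar a)\le2\psi^*(\bar\xi)+\|\bar a+\bar\xi\|^2$. Expanding the definition of $G$ and using (11),
$$G=E_1+E_2+\psi(\bar u)+\psi^*(-\bar a)\le6.2\omega+25\omega^2\le7\omega.$$
On the other hand, (7), the triangle inequality and (3) give
$$\sqrt M\ge1-\Big(\|\bar u\|^2+\frac1{\chi n}\sum_i\|a_i\|^2\Big)^{1/2}\ge1-\sqrt{2\psi(\bar u)+E_2}\ge1-\sqrt{6.1\omega}.$$
Since $\omega\le1/50$, we have $M\ge0.4$. Thus $\frac12(1-\theta)M=25\omega M\ge10\omega\ge G$. □

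**Lemma 3 (Accumulated Progress).** *Run Algorithm 1 without its stopping rule, and let $R_S$ be the value of $R$ after $S\ge1$ epochs. There is an absolute constant $c\in(0,1)$ such that, for every $\Gamma\in[\kappa^{-1/2},(n/\kappa)^{1/2}]$, the inequality*
$$R_S\ge cS\min\{A,\log(1+\Gamma)\}-A\tag{12}$$
*fails with probability at most $\exp(-nS/(\kappa\Gamma^2))$. For $\Gamma=\kappa^{-1/2}$, it holds for every index sequence.*

*Proof.* Put $\beta=n/(\kappa\Gamma^2)\ge1$. Choose $c_1\le1/4$ so that $12e^{-c_0t/c_1^2}\le e^{-8t}$ for all $t\ge1$. Let $j$ be the largest level in $\{0,\dots,J\}$ with $\gamma_j\le c_1\Gamma$, or $j=0$ if there is none. Either $j=J$, or
$$2r_j=r_{j+1}\ge\log(1+c_1\Gamma)\ge c_1\log(1+\Gamma).$$
In both cases $r_j\ge\frac{c_1}2\min\{A,\log(1+\Gamma)\}$.

Among the first $S$ epochs, let $U$ count acceptances at levels at least $j$, and let $D$ count rejections at levels at most $j$. The level performs a nearest-neighbor walk starting from $J$. Each edge below $j$ is crossed upward at most as often as downward. On the edges above $j$, downward crossings exceed upward crossings by at most $J-j$ in total. Hence
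$$S\le2U+2D+(J-j).$$

By Lemmas 1 and 2, an epoch at a level at most $j$ is rejected with conditional probability at most $e^{-8\beta}$. A union bound over sets of epochs gives
$$\Pr[D\ge S/4]\le2^Se^{-2\beta S}\le e^{-\beta S}.$$
If $\Gamma=\kappa^{-1/2}$, then $j=0$ and $D=0$ always.

Whenever $D<S/4$,
$$R_S\ge r_jU\ge\frac{r_jS}4-\frac{r_j(J-j)}2.$$
Finally, $r_j(J-j)\le r_J\le2A$. This proves (12) with $c=c_1/8$. □

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Let $0<\epsilon\le1/16$ and $A=\log(2/\epsilon)$. Algorithm 1 always terminates with an $\epsilon$-solution. Its number $T$ of queries satisfies*
$$\Pr[T>CQ(\epsilon,\delta)]\le\delta\qquad\text{for every }\delta\in[0,1/5].$$
*In particular, $T=O(n\sqrt\kappa\log(1/\epsilon))$ on every run. Moreover,*
$$\mathbb ET=O\Big(n+\frac{n\log(1/\epsilon)}{\log(1+\sqrt{n/\kappa})}\Big).$$

*(b) Let $A=\log(1+\sqrt{n/\kappa})$, omit the stopping rule, and let $x_K$ be the current point after $K$ queries. For every $p\in[1,\infty]$,*
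$$\|F(x_K)-F(x^\star)\|_{L^p}\le\big(4+2\sqrt{n/\kappa}\big)(1+\Gamma_p)^{-c\lfloor K/(6n)\rfloor}\,[F(x_0)-F(x^\star)].$$

**Remark 2.** *For $\kappa\ge n$, failure probability $\epsilon^{\sqrt{\kappa/n}}$ costs only a constant factor more than convergence in expectation. For example, take $\kappa=n^2$ and $\delta=\epsilon^{\sqrt n}$. Both earlier bounds in Table 1 are then of order $n^2\log(1/\epsilon)$, while CAIG needs $O(n^{3/2}\log(1/\epsilon))$ queries.*

*For $\kappa(1+p)\le n$, formula (2) has order*
$$n+\frac{n\log(1/\epsilon)}{\log\big(1+n/(\kappa(1+p))\big)}.$$
*The logarithmic gain of Hannah et al. [2018] therefore persists at high confidence.*

*At constant $\delta$, the order of our upper bound was already known. Our constants are large, and we do not claim to improve AIGD's constant $3/4$ when $n$ and $\kappa$ are comparable.*

**Proof of Theorem 1.** Strong convexity gives $\Psi(x_0,x_0)\le2[F(x_0)-F(x^\star)]$. By Lemma 1, at all times
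$$F(x)-F(x^\star)\le2e^{-R}[F(x_0)-F(x^\star)].\tag{13}$$
Apply Lemma 3 with $\Gamma=\Gamma_p$. There are two cases.

**Case 1:** $\Gamma_p=\kappa^{-1/2}$. This includes $p=\infty$, and (12) always holds.

**Case 2:** $\Gamma_p>\kappa^{-1/2}$. Then $\Gamma_p^3\le n/(\kappa p)$. So (12) fails with probability at most $e^{-p\Gamma_pS}\le(1+\Gamma_p)^{-pS}$.

For (a), take $p$ from (2) and
$$S=\Big\lceil\frac2c\Big(1+\frac A{\log(1+\Gamma_p)}\Big)\Big\rceil.$$
Then (12) implies $R_S\ge A$, so the algorithm has stopped within $6nS\le CQ(\epsilon,\delta)$ queries. The failure probability is zero in Case 1 and at most $e^{-pA}\le\delta$ in Case 2. Taking $p=\infty$ proves termination on every run, and (13) proves correctness.

For the expectation, use Lemma 3 with $\Gamma=\sqrt{n/\kappa}$. Beyond the corresponding value of $S$, the probability of needing more than $S$ epochs is at most $e^{-S}$. Summing this tail gives the claim.

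For (b), note that $A\ge\log(1+\Gamma_p)$ and $R_S\ge0$. Splitting according to whether (12) holds gives
$$\|e^{-R_S}\|_{L^p}\le e^A(1+\Gamma_p)^{-cS}+(1+\Gamma_p)^{-S}.$$
At least $\lfloor K/(6n)\rfloor$ epochs are complete after $K$ queries, and $R$ never decreases. Now apply (13). □

## 5 A Matching Lower Bound

In this section, an algorithm may be randomized and fully adaptive. It knows $h,n,L,\mu,\epsilon$ and $\delta$. A query may ask for the value and gradient of one component at any point, or for a proximal point of one component.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $\kappa\ge1$, $0<\epsilon\le1/16$ and $0\le\delta\le1/5$, there is a finite dimension in which every algorithm making at most $cQ(\epsilon,\delta)$ queries fails, on some instance, to return an $\epsilon$-solution with probability greater than $\delta$.*

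The construction uses Nesterov's chain [Nesterov, 2004], with random directions and flat regions as in Woodworth and Srebro [2016]. Random assignment of links to components also appears in [Arjevani and Shamir, 2017; Zhou, 2026]. Here each link has $b$ owners. Increasing $b$ makes the relevant part of the chain longer, but makes it less likely that the algorithm misses all the owners.

*Proof.* Write $\Gamma=\Gamma_p$, with $p$ as in (2), and set
$$k=\Big\lfloor\frac{\log(1/\epsilon)}{80\log(1+\Gamma)}\Big\rfloor.$$
All instances start at $x_0=0$.

**Case 1: $k=0$.** Here $Q(\epsilon,\delta)\le81n$. In dimension one, let $h(x)=\mu x^2/2$. Let one uniformly random component be $\pm n\mu x$ with a uniform sign, and let the others be zero.

With at most $n/2$ queries, that component is missed with probability at least $1/2$. On this event the output is independent of the sign. Hence $F(x)\ge F(0)$ with probability at least $1/4>\delta$.

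**Case 2: $k\ge1$.** Here $Q(\epsilon,\delta)\le161kn$. We show that $K\le kn/12$ queries do not suffice. Put
$$\beta=\frac n{\kappa\Gamma^2(1+\Gamma)},\qquad b=\max\{1,\lfloor\beta/4\rfloor\}\ge\beta/8.$$

*The instance.* We choose $m\ge k$ large, then $\zeta>0$ small, and finally $d$ large. Fix a unit vector $v_0$, and let $v_1,\dots,v_m$ be a uniformly random orthonormal system in $v_0^\perp$. Independently, draw independent uniform $b$-subsets $I_1,\dots,I_m$ of $\{1,\dots,n\}$. Define
$$\lambda_j(x)=\langle v_{j-1}-v_j,x\rangle-\zeta\sqrt{1+\|x\|^2},$$
$$f_i(x)=\frac L{16}\Big[\sum_{j:\,i\in I_j}(\lambda_j(x))_+^2+2m\zeta\|x\|^2\Big],\qquad h(x)=\frac\mu2\|x-v_0\|^2.$$

Where $\lambda_j>0$, the Hessian of $\lambda_j^2$ is $2\nabla\lambda_j\nabla\lambda_j^\top$ plus a matrix between $-3\zeta I$ and $0$. Also
$$\sum_j\nabla\lambda_j\nabla\lambda_j^\top\preceq(2+\zeta\sqrt m)^2I.$$
Thus $\nabla f_i$ is locally Lipschitz and, for small $\zeta$, satisfies $0\preceq\nabla^2f_i\preceq LI$ almost everywhere. Assumption 1 follows.

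*Points that miss the end of the chain are inaccurate.* Put $\alpha=bL/(8n)$. At $\zeta=0$ the objective is
$$F_0(x)=\frac\alpha2\sum_{j=1}^m\langle v_{j-1}-v_j,x\rangle_+^2+\frac\mu2\|x-v_0\|^2.$$
Let $q\in(0,1)$ solve $\alpha(1-q)^2=\mu q$, and put $\hat x=(1-q)\sum_{j=0}^mq^jv_j$. Direct calculation gives $\|\hat x\|\le1$ and
$$\nabla F_0(\hat x)=-\mu q^{m+1}v_m,\qquad F_0(0)-F_0(\hat x)=\frac\mu2(1-q)(1+q^{2m+1}).$$
By strong convexity, taking $m$ large and then $\zeta$ small makes $x^\star$ arbitrarily close to $\hat x$, and $F(0)-F(x^\star)$ arbitrarily close to $\mu(1-q)/2$. These approximations do not depend on $d$ or on the random choices.

Suppose that
$$|\langle v_j,x\rangle|\le\zeta\|x\|/2\qquad(k\le j\le m).\tag{14}$$
If $\|x\|\ge3$, then $\|x-x^\star\|\ge1$. Otherwise, the coordinates along $v_k,\dots,v_m$ show that $\|x-x^\star\|^2$ is at least $(1-q)q^{2k}/(1+q)$, up to an arbitrarily small error. We can therefore fix $m$ and $\zeta$ so that (14) implies
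$$F(x)-F(x^\star)\ge\tfrac14q^{2k}[F(0)-F(x^\star)].$$
Now $q^{-1/2}-q^{1/2}=\sqrt{\mu/\alpha}\le8\Gamma\sqrt{1+\Gamma}$, so $q^{-1/2}\le(1+\Gamma)^9$. Consequently $q^{2k}/4\ge\epsilon^{0.45}/4>\epsilon$. No point satisfying (14) is an $\epsilon$-solution.

*A truncated oracle.* Consider an oracle with a counter $j$, initially zero. On a query to component $i$, it increments $j$ as long as $j<m$ and $i\in I_{j+1}$. It then answers using $f_i$ with all links of index greater than $j$ deleted.

Let $y$ be the query point, or the returned point for a proximal query. Suppose that
$$|\langle v_l,y\rangle|\le\zeta\|y\|/2\qquad\text{for all }l>j.\tag{15}$$
Then $\lambda_l(y)<0$ for $l\ge j+2$, and component $i$ does not own link $j+1$. The truncated and true functions agree near $y$, so their answers agree. For a proximal query, this uses the fact that a local minimizer of a convex function is global.

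Fix the algorithm's random seed and all the sets $I_l$. In the truncated run, the event that the counter equals $j$ after a given query is determined by $v_1,\dots,v_j$, and so is $y$ on that event. Given these vectors, each later $v_l$ is uniform on the unit sphere orthogonal to $v_0,\dots,v_j$.

By Chebyshev's inequality, each inequality in (15) fails with probability at most $4/(\zeta^2(d-m-1))$. The same holds for the output. Taking $d$ large makes the probability of any such failure arbitrarily small, uniformly over algorithms.

It remains to bound below the probability that the truncated run ends with counter less than $k$. We need a bound that exceeds $\delta$ and does not depend on $d$.

*The counter advances slowly.* Extend the truncated run past its budget by cycling through the components. Let $Y_j$ count the unsuccessful comparisons with $I_j$ before the counter reaches $j$. Each query contributes at most one unsuccessful comparison. Call link $j$ *slow* if $Y_j\ge\lfloor n/2\rfloor$, and note that $\lfloor n/2\rfloor\ge n/3$. If the counter reaches $k$ within $kn/12$ queries, then at most $k/4$ of the first $k$ links are slow.

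Condition on the seed, all the vectors, and $I_1,\dots,I_{j-1}$. This determines $Y_1,\dots,Y_{j-1}$. Until the first success, the indices compared with $I_j$ follow a fixed sequence. Hence link $j$ is slow whenever $I_j$ avoids a fixed set of at most $n/2$ indices.

If $b=1$, each link is slow with probability at least $1/2$. By Markov's inequality, at least $3k/4$ of the first $k$ links fail to be slow with probability at most $2/3$. The counter therefore stays below $k$ with probability at least $1/3>\delta$.

If $b\ge2$, then $b\le\beta/4\le n/4$. Each link is slow with conditional probability at least $4^{-b}$, so all $k$ are slow with probability at least $4^{-bk}$. This suffices when $\delta=0$.

For $\delta>0$, observe that $\beta>1$ forces $\Gamma<\sqrt{n/\kappa}$, and hence $\Gamma^3\ge n/(\kappa p)$. It follows that
$$\beta\le\frac{p\Gamma}{1+\Gamma}\le p\log(1+\Gamma),\qquad bk\le\frac{\log(1/\delta)}{320}.$$
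Thus $4^{-bk}>\delta$.

In both cases the failure probability, averaged over instances, exceeds $\delta$. So it exceeds $\delta$ on some fixed instance. □

**Remark 3.** *The exponent in Theorem 1(b) is also optimal up to a constant factor. If the relative error has $L^p$ norm at most $\epsilon^2$, then it exceeds $\epsilon$ with probability at most $\epsilon^p$. Theorem 2 applies with $\delta=\epsilon^p$.*

## 6 Conclusions

The dimension-free oracle complexity of Problem (1), at accuracy $\epsilon$ and failure probability $\delta$, is $\Theta(Q(\epsilon,\delta))$. In the ill-conditioned case it stays at the randomized rate over a range of confidence levels, then grows as $\log^{1/3}(1/\delta)$, and finally reaches the deterministic rate. A single method that checks its own progress attains the whole curve. Sharp constants, and the practical performance of the method, remain open.

## References

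[Allen-Zhu, 2018] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *J. Mach. Learn. Res.*, 2018.

[Arjevani and Shamir, 2017] Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. In *ICML*, 2017.

[Carmon et al., 2022] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. RECAPP: Crafting a more efficient Catalyst for convex optimization. In *ICML*, 2022.

[Cartis and Scheinberg, 2018] C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 2018.

[Davis et al., 2021] D. Davis, D. Drusvyatskiy, L. Xiao, and J. Zhang. From low probability to high confidence in stochastic convex optimization. *J. Mach. Learn. Res.*, 2021.

[Defazio et al., 2014] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *NIPS*, 2014.

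[Doikov and Nesterov, 2020] N. Doikov and Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.

[Gratton et al., 2015] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.*, 2015.

[Hannah et al., 2018] R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.

[Lan and Zhou, 2018] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018.

[Lin et al., 2015] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. In *NIPS*, 2015.

[Liu, Shang and Jiao, 2019] Y. Liu, F. Shang, and L. Jiao. Accelerated incremental gradient descent using momentum acceleration with scaling factor. In *IJCAI*, 2019.

[Mairal, 2015] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.

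[Monteiro and Svaiter, 2013] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 23(2):1092–1125, 2013.

[Nesterov, 2004] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Pinelis, 1994] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4):1679–1706, 1994.

[Shalev-Shwartz and Zhang, 2013] S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *J. Mach. Learn. Res.*, 14:567–599, 2013.

[Song et al., 2020] C. Song, Y. Jiang, and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. arXiv:2006.10281, 2020.

[Woodworth and Srebro, 2016] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

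[Xiao and Zhang, 2014] L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*, 24(4):2057–2075, 2014.

[Zhou, 2026] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

[Zhu et al., 2026] F. Zhu, R. W. Heath Jr., and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.
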